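\documentclass{llncs}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Zz}{\mathcal{Z}}
\newcommand{\Mon}{\mathsf{S}}
\newcommand{\Proc}{\mathit{Proc}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Loop}{\mathrm{Loop}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\sse}{\subseteq}
\newcommand{\es}{\emptyset}

\begin{document}
\title{On Landweber's theorem and the index problem for asynchronous automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A deterministic asynchronous automaton can serve as a distributed monitor:
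its local states and transitions carry colours, and a trace is accepted
according to the set of colours that recur. We ask which recognizable
languages of finite and infinite traces can be accepted with a prescribed
condition on this set. The distributed alphabet is part of the input.
We first prove an analogue of Landweber's theorem. A recognizable language is
accepted by a deterministic asynchronous B\"uchi automaton if and only if its
complement is a countable union of translates of prime-closed sets, and this
is decidable. We then show that for a fixed Muller condition the question is
decidable if and only if the condition is a parity condition. These are also
exactly the conditions for which finite memory is as good as unbounded memory.
Finally, it is undecidable whether a recognizable language can be accepted
with some parity condition.
\end{abstract}

\section{Introduction}

No process of a distributed system sees the whole execution. A monitor that
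adds no communication of its own has the same limitation. For this reason
Diekert and Muscholl~\cite{dm12} proposed to model distributed monitors as
deterministic asynchronous automata, and to measure their power by a local
version of the Borel hierarchy, built on the local safety properties
of~\cite{dg09}. Many properties admit no final verdict after finite time.
One can then ask for signals that are correct in the limit, such as
``an alarm is raised infinitely often exactly on the bad executions''.
A rule for reading such signals is an acceptance condition. Which properties
can be monitored with a given condition? Can this be decided? Is finite memory
enough?

For $\omega$-words the answers are classical. Landweber~\cite{lan69} showed that
a regular language is accepted by a deterministic B\"uchi automaton if and only
if it is a $G_\delta$ set, and that this is decidable. Wagner~\cite{wag79}
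extended the analysis to the whole hierarchy of acceptance conditions. For every
Muller condition, both decidability and finite memory follow from the
B\"uchi--Landweber theorem~\cite{bl69}.

For traces much less is known. Asynchronous automata on infinite traces go back
to Gastin and Petit~\cite{gp92}, and deterministic Muller automata accept all
recognizable languages~\cite{dm94}. Chaturvedi~\cite{cha14} studied
deterministic B\"uchi acceptance in a modified, synchronization-aware model,
and Chaturvedi and Gelderie~\cite{cg14} studied it for automata on
linearizations. The closest result is in~\cite{dm12}. It characterizes
deterministic B\"uchi languages topologically, over those traces where a fixed
set $\Gamma$ of processes is active forever and sees all events. We know of no
earlier decision procedure for acceptance by deterministic asynchronous B\"uchi
automata, and of no earlier result on their index problem.

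This paper answers the three questions over all finite and infinite traces.
Processes may stop, or split into groups that never meet again. Our automata
carry colours on local states and on transitions, and acceptance depends on the
set of colours that recur anywhere in the system. The input is a distributed
alphabet and a recognizable language $L$. We prove the following.
\begin{itemize}
\item $L$ is accepted by a deterministic asynchronous B\"uchi automaton if and
only if its complement is a countable union of sets $uP$, with $u$ a finite
trace and $P$ prime-closed. This can be tested on any deterministic
asynchronous Muller automaton for $L$ (Thm.~\ref{thm:land}).
\item For a given parity condition it is decidable whether $L$ can be accepted
with that condition. If this is possible with unbounded memory, then it is
possible with finite memory (Thm.~\ref{thm:parity}).
\item For \emph{every} other Muller condition both assertions fail
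(Thm.~\ref{thm:dich}). This applies to two generalized B\"uchi sets, to two
Rabin pairs and to two Streett pairs.
\item It is undecidable whether $L$ can be accepted with some parity condition
(Thm.~\ref{thm:unb}).
\end{itemize}
Thus we can decide whether some number of generalized B\"uchi sets suffices, but
not whether two do. For priorities it is the other way round. The monitors of
Thm.~\ref{thm:parity} use colours on transitions. This makes no difference on
traces where no process stops (Rem.~\ref{rem:live}).

The parity monitor is built greedily, from the highest priority downwards. This
scheme is familiar from difference hierarchies and from inference-based
decentralized control~\cite{kt07}. On infinite traces, however, there is no
optimal choice at the individual steps. The main work is to show that one
particular finite-state choice does as well as any monitor. We do this by
pumping simultaneously in a tree of overlapping traces.

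The negative results have relatives on finite words. Yin~\cite{yin26} proved
undecidability for observers that see projections of a word and whose verdicts
are combined by XOR. Barcel\'o, Figueira and Morvan~\cite{bfm23} proved it for
regular 2-colourings of automatic graphs, and Cuvelier and Morvan~\cite{cm26}
extended this to a dichotomy for homomorphism problems. We also reduce from
2-colouring of configuration graphs. Our observers know their entire causal
past, so the encoding is different. It uses an idea of Gimbert~\cite{gim22}:
concurrent observers can read values of a counter that differ by at most one.

\section{Preliminaries}

We refer to~\cite{book} for background on traces. A \emph{distributed alphabet}
$(\Sigma,\dom)$ assigns to each letter a non-empty subset of a finite set
$\Proc$ of processes. Two letters are \emph{independent} if their domains are
disjoint. We write $\M$ for the monoid of finite traces, $1$ for the empty trace,
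and $\R$ for the set of finite and infinite traces. The complement of
$L\sse\R$ is $L^c$, and $\dom(x)$ is the set of processes involved in $x$.
The prefix order is $\le$. If $u\le x$ is finite, then $u^{-1}x$ is the trace
$z$ with $x=uz$.

A finite trace is \emph{prime} if it has exactly one maximal event. We identify
an event with its past, which is a prime trace. A trace is then a set of events,
$\le$ is inclusion, and any two traces have a greatest common prefix $x\sqcap y$.
A set is \emph{prime-closed} if its complement is a union of sets $p\R$ with $p$
prime. The least prime-closed superset $\ov K$ of $K$ consists of the traces all
of whose prime prefixes are prefixes of elements of $K$~\cite{dm12}.

An \emph{$\alpha$-event} is an event that involves the process $\alpha$. The
\emph{view} $x_\alpha$ is the least prefix of $x$ that contains all its
$\alpha$-events. A trace $y$ with $y=y_\alpha$ is an \emph{$\alpha$-view}.
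The finite non-empty $\alpha$-views are the primes that end in an
$\alpha$-event; we call them \emph{$\alpha$-primes}. They are closed under
product. The \emph{stages} of an $\alpha$-view $y$ are the finite $\alpha$-views
$u\le y$. They form a chain whose union is $y$, and each $u^{-1}y$ is an
$\alpha$-view.

An \emph{asynchronous automaton} has a set $S_\alpha$ of local states for each
process and an initial global state. For each letter $a$ it has a map
$\delta_a$ from $\prod_{\alpha\in\dom(a)}S_\alpha$ to itself. So all our automata
are deterministic and complete. A \emph{transition} is a letter $a$ together
with an argument of $\delta_a$. Each event of a trace \emph{uses} a transition
and \emph{enters} some local states, and these depend only on its past. A local
state of $\alpha$ \emph{recurs} on $x$ if it is entered infinitely often, or if
$x_\alpha$ is finite and it is the last state of $\alpha$.

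\begin{definition}
Let $C$ be a finite set of colours. A \emph{monitor} is an asynchronous
automaton, possibly with infinitely many states, in which each local state and
each transition carries a subset of $C$. Let $y$ be an $\alpha$-view. If $y$ is
finite, $\Inf_\alpha(y)$ is the set of colours of the last state of $\alpha$.
Otherwise it is the set of colours that appear infinitely often on the
transitions used by $\alpha$-events or on the states of $\alpha$. We put
\[\Inf(x)=\bigcup_{\alpha\in\Proc}\Inf_\alpha(x_\alpha).\]
A \emph{Muller condition} is a family $\Ff\sse 2^C$. An \emph{$\Ff$-monitor} is a
monitor that accepts $x\in\R$ if and only if $\Inf(x)\in\Ff$. It is
\emph{finite} if all $S_\alpha$ are finite.
\end{definition}

Thus $\Inf(x)$ is the set of colours seen infinitely often on any linearization
of $x$, where a finite run repeats its last global state forever.

A language $L\sse\R$ is \emph{recognizable} if its linearizations form a regular
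language of finite and infinite words. We use the following results, all of
which are effective.
\begin{description}
\item[(F1)] A language is recognizable if and only if it is definable in monadic
second-order logic~\cite{em96}. In particular, finite monitors accept
recognizable languages, and $\ov K$ is recognizable if $K$ is.
\item[(F2)] Given finitely many recognizable languages, there is a finite
asynchronous automaton in which the state of $\alpha$ after a finite
$\alpha$-view determines which of the languages contain this view, for every
$\alpha$. This is Zielonka's theorem together with the gossip
automaton~\cite{zie87,ms97}.
\item[(F3)] Every recognizable language is accepted by a finite $\Ff$-monitor,
for some Muller condition $\Ff$~\cite{dm94}.
\item[(F4)] Given finitely many recognizable languages, there is a morphism $h$
from $\M$ onto a finite monoid that \emph{saturates} each of them. This means
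that $x_1x_2\cdots$ and $y_1y_2\cdots$ belong to the same languages whenever
$h(x_k)=h(y_k)$ for all $k$ (see~\cite{book}).
\end{description}
By refining $h$ we always assume that $h(t)$ determines the alphabet of $t$ and
the labels of its maximal events. So if $h^{-1}(e)$ contains an $\alpha$-prime,
then it consists of $\alpha$-primes, all with the same alphabet and the same
last letter.

\section{B\"uchi automata}

We begin with the construction that produces the monitors of this section and
the next.

\begin{definition}
A set $H$ of $\alpha$-views is \emph{eventually safe} if
$H=H_0\cup U_1Z_1\cup\dots\cup U_kZ_k$, where $H_0$ and the $U_j$ are
recognizable sets of finite $\alpha$-views, and each $Z_j$ is the set of
$\alpha$-views all of whose stages lie in some given recognizable set.
\end{definition}

\begin{lemma}\label{lem:cob}
Let $H_\alpha$ be an eventually safe set of $\alpha$-views, for each
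$\alpha\in\Proc$. We can construct a finite monitor with a single colour such
that $\Inf(x)=\es$ if and only if $x_\alpha\in H_\alpha$ for all $\alpha$.
\end{lemma}

\begin{proof}
Fix $\alpha$ and write $H_\alpha$ as in the definition. A stage $u$ of a finite
$\alpha$-view $y$ is a \emph{start} of $y$ if $u\in U_j$ and $u^{-1}y\in Z_j$ for
some $j$. Let $\ell(y)$ be the length of the shortest start, or $\infty$ if there
is none. Process $\alpha$ colours its state after $y$ if $y\notin H_\alpha$. It
colours the transition from a stage $y'$ to the next stage $y$ if
$\ell(y)=\infty$ or $\ell(y)\ne\ell(y')$. By (F1) and (F2) this needs only finite
memory.

For finite $x_\alpha$ the last state is coloured if and only if
$x_\alpha\notin H_\alpha$. Let $x_\alpha$ be infinite. If $x_\alpha\in uZ_j$ with
$u\in U_j$, then $u$ is a start of all later stages, and these stages lie in
$H_\alpha$. From then on $\ell$ is bounded. It is also non-decreasing, since a
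start of $y$ other than $y$ itself is a start of $y'$. So $\alpha$ uses the
colour finitely often. Conversely, if $\alpha$ uses the colour finitely often,
then a single $u$ is a start of almost all stages. Some $j$ witnesses this
infinitely often, so $x_\alpha\in U_jZ_j$. \qed
\end{proof}

A \emph{deterministic asynchronous B\"uchi automaton} is a finite asynchronous
automaton with a table of tuples $(F_\alpha)_{\alpha\in\Proc}$, where
$F_\alpha\sse S_\alpha$. It accepts $x$ if for some tuple all states of all
$F_\alpha$ recur on $x$.

Let $\Aa$ be a finite monitor with a Muller condition, $s$ a reachable global
state and $T$ a set of transitions, possibly empty. Let $\Loop(s,T)$ be the set
of finite traces that lead from $s$ to $s$ and use only transitions from $T$.
Such a loop is \emph{full} if it uses all of $T$, and $(s,T)$ is a \emph{cycle}
if there is a full loop. We say that $uw_1w_2\cdots$ \emph{follows} the cycle if
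$u$ leads to $s$ and all $w_k$ are full loops. Every trace follows some cycle.
All traces that follow a given cycle have the same set $\Inf$. We call the cycle
\emph{rejecting} if they are rejected.

\begin{theorem}\label{thm:land}
Let $L\sse\R$ be recognizable, and let $\Aa$ be any finite monitor that accepts
$L$. The following assertions are equivalent, and they are decidable.
\begin{enumerate}
\item $L$ is accepted by a deterministic asynchronous B\"uchi automaton.
\item $L$ is accepted by a possibly infinite $\Ff$-monitor, for some $\Ff$ that
is closed under supersets.
\item $L^c$ is a countable union of sets $uP$ with $u\in\M$ and $P$ prime-closed.
\item For every rejecting cycle $(s,T)$, the monitor $\Aa$ started in $s$ rejects
all traces in $\ov{\Loop(s,T)}$.
\end{enumerate}
If they hold, then we can construct a finite monitor for $L$ with a generalized
B\"uchi condition, that is, with $\Ff=\{C\}$.
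\end{theorem}

\begin{proof}
Assertion (4) is decidable by (F1). For $(1)\Rightarrow(2)$ take the local states
as colours.

$(2)\Rightarrow(3)$. Consider $u\in\M$ and $X\notin\Ff$ such that the local states
after $u$ have all their colours in $X$. Let $P(u,X)$ be the set of $z$ such that
in $uz$ the events outside $u$ use transitions, and enter states, whose colours
are all in $X$. What an event of $z$ does is determined by $u$ and by its past
in $z$, so $P(u,X)$ is prime-closed. For $z\in P(u,X)$ we have $\Inf(uz)\sse X$,
hence $uz\notin L$. Every $x\notin L$ belongs to $uP(u,\Inf(x))$ when $u$ is a
long enough prefix of a linearization of $x$.

$(3)\Rightarrow(4)$. Let $L^c=\bigcup_k u_kP_k$. Assume that $(s,T)$ is rejecting
and that $z\in\ov{\Loop(s,T)}$ is accepted from $s$. We build a trace $x$ by
starting with a trace that leads to $s$ and appending loops from $\Loop(s,T)$.
Let $t$ be the trace built before step $k$. If no loop $w$ satisfies
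$u_k\le tw$, then $x$ will not be in $u_kP_k$. Otherwise we append such a loop, so
that now $t=u_kt'$. Since $tz\in L$ we have $t'z\notin P_k$. So there is a prime
$p\le t'z$ with $p\R\cap P_k=\es$. We have $p\le t'q$, where $q$ is empty or a
prime prefix of $z$. Hence $q$ is a prefix of a loop. We append this loop, which
ensures $x\notin u_kP_k$. In both cases we end the step with a full loop. The
limit $x$ follows $(s,T)$ but lies in no $u_kP_k$, a contradiction.

$(4)\Rightarrow(1)$. Fix a rejecting cycle $(s,T)$. Split $T$ into its connected
components $T_1,\dots,T_r$, two transitions being adjacent if they share a
process. Let $Q_j$ be the set of processes of $T_j$. The transitions of $T_j$
define a graph on $\prod_{\alpha\in Q_j}S_\alpha$. Let $D_j$ be the strongly
connected component of the $Q_j$-part of $s$ in this graph.

If $\alpha$ is in no $Q_j$, let $H_\alpha$ be the set of finite $\alpha$-views that
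lead $\alpha$ to $s_\alpha$. If $\alpha\in Q_j$, let $H_\alpha$ be the set of
$\alpha$-views $y$ that have a non-empty stage $u$, called an \emph{anchor},
such that
\begin{enumerate}
\item[(a)] for each $\beta\in Q_j$, some $\beta$-event of $y$ has $u$ in its past;
\item[(b)] the events of $y$ outside $u$ use transitions from $T_j$;
\item[(c)] each stage $t\ge u$ of $y$ leads to a global state with $Q_j$-part in
$D_j$.
\end{enumerate}
This set is eventually safe. Indeed $H_\alpha=\bigcup_{q\in D_j}U_qZ_q$, where $U_q$
consists of the finite members of $H_\alpha$ that lead $Q_j$ to $q$, and $Z_q$
consists of the $\alpha$-views whose stages label $T_j$-paths from $q$ into $D_j$.
Put $X(s,T)=\{x\mid x_\alpha\in H_\alpha\text{ for all }\alpha\}$.

We first show that a trace $x=u_0w_1w_2\cdots$ that follows $(s,T)$ is in
$X(s,T)$. Processes outside the $Q_j$ stop in the required state. Let
$\alpha\in Q_j$. As $T_j$ is connected and all its transitions are used infinitely
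often, all processes of $Q_j$ have the same view $y$. It contains every event
that involves $Q_j$, and its events outside $u_0$ use $T_j$. Take a non-empty stage
$u\ge y\sqcap u_0$. Then (a) and (b) hold. For a stage $t\ge u$, the events of
$t$ outside $u_0$ form a prefix of the $Q_j$-part of some loop $w_1\cdots w_k$.
This gives (c).

Next we show $X(s,T)\sse L^c$. Let $x\in X(s,T)$, with anchors $u^\beta$. For each
$j$ choose $\alpha_j\in Q_j$, and let $E_j$ be the set of events of $x$ that involve
$Q_j$ and lie outside $u^{\alpha_j}$. Every event $p\in E_j$ uses $T_j$. To see
this, let $p$ be a $\beta$-event with $\beta\in Q_j$. If $p$ is outside $u^\beta$,
apply (b) to $\beta$. Otherwise $p$ is in $x_{\alpha_j}$ by (a) for $\beta$, and we
apply (b) to $\alpha_j$.

So the events of $E_j$ involve only $Q_j$. It follows that $E_j$ is upward
closed, because an immediate successor of an event shares a process with it.
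Hence $x=vz$, where $z$ consists of the mutually independent parts
$E_1,\dots,E_r$. The trace $v$ is finite, since each of its events lies in some
$u^{\alpha_j}$ or belongs to a process that stops. The events of $v$ that involve
$Q_j$ are those of $u^{\alpha_j}$. So the state $s'$ after $v$ has its $Q_j$-part in
$D_j$, for every $j$, and it agrees with $s$ elsewhere. Thus some trace $t$ leads
from $s$ to $s'$ using only $T$.

We claim that $tz\in\ov{\Loop(s,T)}$. It suffices to show that $tq$ is a prefix
of a loop when $q$ is empty or a prime prefix of $z$. The empty case is clear.
Let $q$ end in a $\beta$-event of $E_j$. By (a) for $\alpha_j$, some stage $y$ of
$x_\beta$ contains this event, $u^\beta$ and $u^{\alpha_j}$. The events of $y$ in
$E_j$ form a prefix $q'$ of $z$ with $q\le q'$. The traces $vq'$ and $y$ have the
same events involving $Q_j$. By (c), $q'$ leads from $s'$ to a state whose
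$Q_j$-part is again in $D_j$. From there we can return to $s$ using $T$, which
proves the claim. By (4), $tz$ is rejected from $s$. So $z$ is rejected from $s'$,
and $x\notin L$.

We have shown that $L^c$ is the union of the sets $X(s,T)$ over the finitely many
rejecting cycles. Apply Lem.~\ref{lem:cob} to each of them, with a separate
colour. The product monitor accepts $L$ with the condition $\Ff=\{C\}$. Finally,
give each process a bit for each colour $c$, flipped whenever the process takes a
transition of colour $c$. Then $c\in\Inf(x)$ if and only if some recurring state
has colour $c$, or two recurring states of one process differ in this bit. So
acceptance is a positive Boolean combination of statements ``state $q$ recurs''.
Its disjunctive normal form is a B\"uchi table. \qed
\end{proof}

\begin{example}
Let $\dom(a)=\{\alpha\}$, $\dom(b)=\{\beta\}$ and $\dom(c)=\{\alpha,\beta\}$, and
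let $L$ say that some $a$ is concurrent with some $b$. In the obvious monitor
each process remembers whether it has moved since the last $c$, and a $c$ leads
to a sink if both have. The transitions that avoid the sink form a rejecting
cycle at the initial state. Both $ac$ and $bc$ are loops, so the prime closure
contains $ab\in L$. Hence no deterministic asynchronous B\"uchi automaton accepts
$L$, although membership in $L$ is always witnessed by a finite prefix.
\end{example}

\section{Parity conditions}

\begin{definition}
A Muller condition $\Ff\sse2^C$ is a \emph{parity condition} if there is a map
$\pi:C\to\N$ such that $\Ff$ or its complement equals
$\{X\mid\max\pi(X)\text{ is even}\}$. Here $\max\es=0$.
\end{definition}

After closing gaps we may assume that the non-zero values of $\pi$ are exactly
$1,\dots,d$. We may also replace each set of colours by its largest priority. So
we consider \emph{$d$-monitors}, in which each local state and transition carries
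one priority from $\{0,\dots,d\}$. We write $m_\alpha(y)=\max\Inf_\alpha(y)$ and
$m(x)=\max_\alpha m_\alpha(x_\alpha)$. A $d$-monitor \emph{separates} $(K_0,K_1)$ if
$m$ is even on $K_0$ and odd on $K_1$. Acceptance of $L$ is the case
$\{K_0,K_1\}=\{L,L^c\}$. The general case allows for partial knowledge of the
system: traces that cannot occur are left out of both sets.

\begin{example}
In contrast to words, parity conditions do not suffice for all recognizable
languages. Let $a$ and $b$ be local letters of the two processes $\alpha$ and
$\beta$. In a $d$-monitor we have, say, $m_\beta(b^\omega)\le m_\alpha(a^\omega)$.
Also $m_\beta(b^k)\le m_\beta(b^\omega)$ for large $k$. Then
$m(a^\omega b^k)=m(a^\omega b^\omega)$, so the monitor does not accept
$\{a^\omega b^\omega\}$.
\end{example}

For the rest of the section fix $d$ and recognizable $K_0,K_1$, and read the index
of $K_i$ modulo $2$. Fix $h:\M\to\Mon$ saturating both sets. For $e\in\Mon$, let
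$\Pre(e)$ be the set of $z\in\R$ such that $e\in h(t)\Mon$ for all finite $t\le z$.
In other words, every finite prefix of $z$ is a prefix of an element of
$h^{-1}(e)$. We put
\[n=|\Proc|,\qquad \nu=1+n+\dots+n^d,\qquad N=n(n+3)\nu^2+1.\]

\subsection{The construction}

In general a set of views has no least eventually safe superset. We use a
superset whose members have already gone through a relevant loop $N$ times.

\begin{lemma}\label{lem:hull}
Let $A\sse\R$ be recognizable and $A_\alpha=\{x_\alpha\mid x\in A\}$. We can compute
an eventually safe set $H_\alpha(A)\supseteq A_\alpha$ with the following property.
Each $y\in H_\alpha(A)$ is a finite member of $A_\alpha$, or it has a factorization
$y=u_0v_1\cdots v_Nz$ such that
\begin{itemize}
\item $u_0,v_1,\dots,v_N$ are $\alpha$-primes and all $h(v_j)$ equal one
idempotent $e$,
\item $z\in\Pre(e)$ and $u_0v_1\cdots v_Nv_N^\omega\in A_\alpha$.
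\end{itemize}
\end{lemma}

\begin{proof}
Every linearization of $x_\alpha$ can be completed to one of $x$ by inserting the
other events. So the linearizations of $A_\alpha$ arise from those of $A$ by
erasing the positions that are not below an $\alpha$-event. These positions are
definable in monadic second-order logic, hence $A_\alpha$ is recognizable. Take a
morphism $g$ that refines $h$ and saturates $A_\alpha$.

For elements $s,f$ of its image, with $f$ idempotent, let $U_{s,f}$ be the set of
products $u_0v_1\cdots v_N$ of $\alpha$-primes with $g(u_0)=s$ and $g(v_j)=f$. Let
$Z_f$ be the set of $\alpha$-views whose stages are prefixes of elements of
$g^{-1}(f)$. Whether $u_0v_1\cdots v_Nv_N^\omega\in A_\alpha$ depends only on
$(s,f)$. Let $H_\alpha(A)$ consist of the finite members of $A_\alpha$ and of the sets
$U_{s,f}Z_f$ for which this holds. By Ramsey's theorem an infinite $y\in A_\alpha$
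is a product $u_0v_1v_2\cdots$ of $\alpha$-primes in which all $g(v_j)$ equal one
idempotent. By saturation, $y\in H_\alpha(A)$. \qed
\end{proof}

We now define $X_{d+1}=\R$ and, for $i=d,\dots,1$,
\[X_i=\{x\in\R\mid x_\alpha\in H_\alpha(K_{i+1}\cap X_{i+1})
\text{ for all }\alpha\}.\]
These sets are effectively recognizable by Lem.~\ref{lem:cob}, and
$K_{i+1}\cap X_{i+1}\sse X_i$.

\begin{lemma}\label{lem:suff}
If $K_1\cap X_1=\es$, then we can construct a finite $d$-monitor that separates
$(K_0,K_1)$.
\end{lemma}

\begin{proof}
Take the product of the monitors that Lem.~\ref{lem:cob} gives for
$X_1,\dots,X_d$, and give priority $i$ to the colour of $X_i$. Then $m(x)$ is the
largest $i$ with $x\notin X_i$, or $0$ if there is none. Let $i=m(x)$, so that
$x\in X_{i+1}$. If $i\ge1$, then $x\notin X_i$ implies $x\notin K_{i+1}$. If $i=0$,
then $x\notin K_{i+1}$ by assumption. So $x\in K_j$ implies $j\equiv i\pmod 2$.
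\qed
\end{proof}

\subsection{Obstructions}

We show that no $d$-monitor separates $(K_0,K_1)$ if $K_1\cap X_1\ne\es$.

An \emph{$\alpha$-mark} is a pair $(u^-,u)$ of $\alpha$-primes with $u=u^-v$, where
$v\ne1$ and $e=h(v)$ is idempotent. We call $e$ the \emph{value} of the mark. A
trace \emph{splits} the mark if it contains some, but not all, of the events of
$u$ outside $u^-$.

\begin{definition}\label{def:obs}
An \emph{obstruction} is a tree with levels $1,\dots,d+1$, the root being at
level $1$, in which every node of level at most $d$ has one child for each
process. Each node of level $i$ is labelled by a trace in $K_i$. The edge from a
node $x$ to its $\alpha$-child $x'$ is of one of two kinds.
\begin{itemize}
\item It is \emph{plain}: $x_\alpha$ is finite and $x'_\alpha=x_\alpha$.
\item It carries an $\alpha$-mark $(u^-,u)$ of value $e$, with
$x_\alpha\in u\,\Pre(e)$ and $x'_\alpha\in u\,h^{-1}(e)^\omega$.
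\end{itemize}
The \emph{cuts} are the labels, all views of the labels, and both components of
all marks. We require that no cut splits a mark.
\end{definition}

\begin{lemma}\label{lem:exist}
If $K_1\cap X_1\ne\es$, then there is an obstruction.
\end{lemma}

\begin{proof}
We choose the labels of level $i$ in $K_i\cap X_i$, starting at the root. Given
$x$ at level $i\le d$ and a process $\alpha$, Lem.~\ref{lem:hull} yields a child
$x'\in K_{i+1}\cap X_{i+1}$. Either the edge is plain, or
$x_\alpha=u_0v_1\cdots v_Nz$ and $x'_\alpha=u_0v_1\cdots v_Nv_N^\omega$. In the second
case put $u_j=u_0v_1\cdots v_j$. Each of the $N$ pairs $(u_{j-1},u_j)$ is a mark
that fits this edge.

Any trace $y$ splits at most $n$ of these candidates. Indeed, all $v_k$ have the
same alphabet, which is connected because $v_k$ is prime. Let $P_k$ be the set of
processes involved in those events of the factor $v_k$ that belong to $y$. For
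$k>1$, the trace $y$ contains all events of $v_{k-1}$ that involve $P_k$. So
$P_{k-1}\supseteq P_k$, and the inclusion is strict unless $P_k$ is empty or equal
to $\dom(v_k)$. Hence, if $P_j\ne\es$ and $j\ge n$, then $\alpha\in P_{j-n+1}$ and
thus $u_{j-n}\le y$. If $j_0$ is least with $u_{j_0}\not\le y$, then only the
candidates $j_0,\dots,j_0+n-1$ can be split.

Choose the mark of each such edge uniformly and independently. There are at most
$\nu$ marks and at most $(n+3)\nu$ cuts. A mark is not split by its own
components, and every other cut is independent of its choice. So the probability
that some cut splits some mark is at most $(n+3)\nu^2\cdot n/N<1$. \qed
\end{proof}

The last requirement of Def.~\ref{def:obs} lets us pump in all labels at once.

\begin{lemma}\label{lem:ins}
Let $(u^-,u)$ be a mark of value $e$ in an obstruction, and let $w\in h^{-1}(e)$.
Put $\Phi(y)=uw(u^{-1}y)$ if $u\le y$, and $\Phi(y)=y$ otherwise. Applying $\Phi$ to
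all labels and marks gives an obstruction. Moreover, $\Phi$ preserves and reflects
the prefix order on cuts.
\end{lemma}

\begin{proof}
Write $u=u^-v$. A trace \emph{avoids} $v$ if it has no event of $u$ outside $u^-$.
It is \emph{clean} if it avoids $v$ or has the prefix $u$. All cuts are clean, and
clean traces are closed under $\sqcap$.

Let $t\in\R$, and let $s$ be the largest prefix of $t$ that involves no process of
$v$. The prefixes of $ut$ that avoid $v$ are exactly the prefixes of $u^-s$. The
same holds for $uwt$, because $w$ and $v$ have the same alphabet. We deduce three
properties of clean traces $y,y'$.

(a) \emph{$\Phi(y\sqcap y')=\Phi(y)\sqcap\Phi(y')$.} This is clear if both or
neither of them have the prefix $u$. If $y$ avoids $v$ and $y'=ut$, then both sides
equal $y\sqcap u^-s$. As $\Phi$ is injective, it preserves and reflects $\le$ on
clean traces.

(b) \emph{If $y\le y'$ are finite, then $h(\Phi(y)^{-1}\Phi(y'))=h(y^{-1}y')$.} The
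quotient is unchanged unless $y$ avoids $v$ and $y'=ut$. In that case write
$u^-s=yr$ and $t=st'$. Then $y'=yrvt'$ and $\Phi(y')=yrvwt'$, and $h(vw)=h(v)$.

(c) \emph{If $y_\beta$ is clean too, then $\Phi(y)_\beta=\Phi(y_\beta)$.} We may assume
$y=ut$. If $y_\beta$ avoids $v$, then all $\beta$-events of $y$ lie in $u^-s$. So do
those of $uwt$, and both views equal $(u^-s)_\beta$. Otherwise $y_\beta=ut_\beta$.
Whether the maximal event of $u$ is below a $\beta$-event of $ut$ depends only on
its label and on $t$. Since $uw$ is a prime with the same last letter as $u$, we
get $(uwt)_\beta=uwt_\beta$.

The labels stay in their sets $K_i$ by saturation. By (a)--(c), marks are mapped to
marks of the same value, and the new cuts are the images of the old ones. Plain
edges stay plain by (c). A clean trace $y$ is the union of a chain of finite clean
prefixes, and every sufficiently large finite prefix of $y$ is clean. The images
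of these prefixes exhaust $\Phi(y)$. So (b) and (c) show that both conditions on
a marked edge are preserved. Finally, $y$ does not split a mark $(p^-,p)$ if and
only if $p\le y$ or $y\sqcap p\le p^-$. This is preserved by (a). \qed
\end{proof}

\begin{lemma}\label{lem:refute}
If there is an obstruction, then no $d$-monitor separates $(K_0,K_1)$.
\end{lemma}

\begin{proof}
Assume that some $d$-monitor does. For a prime $p$, let $r(p)$ be the largest
priority on the transition used and on the states entered by its maximal event.
For a prime $u$ and the value $e$ of a mark, put
\[\rho(u,e)=\max\{r(p)\mid p\text{ is prime and }u\le p\le uw
\text{ for some }w\in h^{-1}(e)\}.\]
Let $(u^-,u)$ be an $\alpha$-mark of value $e$. Every stage $p\ge u$ of an
$\alpha$-view in $u\,\Pre(e)$ occurs in this maximum. Hence
\begin{equation}\label{eq:bound}
m_\alpha(y)\le\rho(u,e)\quad\text{for every $\alpha$-view }y\in u\,\Pre(e).
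\end{equation}
As $e$ is idempotent, $\rho(uw,e)\le\rho(u,e)$ for all $w\in h^{-1}(e)$. Call the
mark \emph{stable} if equality always holds.

We first make all marks stable. Applying Lem.~\ref{lem:ins} with a $w$ that
minimizes $\rho(uw,e)$ turns $(u^-,u)$ into the stable mark $(u^-,uw)$. It does not
change any mark $(p^-,p)$ with $u\not\le p$. Distinct marks have distinct second
components, since the first component of one does not split the other. So we
treat the marks one by one, in an order compatible with the prefix order on
second components. No step changes a mark treated earlier.

Now consider an edge from $x$ to its $\alpha$-child $x'$. Its \emph{weight} is
$m_\alpha(x_\alpha)$ if it is plain, and $\rho(u,e)$ if it has a mark $(u^-,u)$ of
value $e$. By (\ref{eq:bound}), the weight is at least $m_\alpha(x_\alpha)$ in both
cases. We show by downward induction on the level $i$ of $x$ that the weight is
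less than $i$. At the root this gives $m(x)=0$, which contradicts $x\in K_1$.

It suffices to find $x''\in K_{i+1}$ such that $m(x'')$ is at least the weight and
at most $i$. Indeed, $m(x'')\equiv i+1\pmod2$ then forces $m(x'')<i$. The upper
bound is automatic for $i=d$. For $i<d$ we use that the edges leaving $x'$ have
weight at most $i$, by induction. If our edge is plain, then $x''=x'$ will do.

Otherwise $y=x'_\alpha=uw_1w_2\cdots$ with $h(w_j)=e$. Let $Q=\dom(w_1)$. Each process
of $Q$ has infinitely many events in $y$, so all its events are in $y$. Hence
$u^{-1}x'$ consists of $w_1w_2\cdots$ and of an independent trace $t$. The view of
$\beta\in Q$ is $y$, because the common alphabet of the $w_j$ is connected. The view
of $\beta\notin Q$ is $(ut)_\beta$. This description remains valid when we replace
the $w_j$ by other elements of $h^{-1}(e)$.

If $i<d$, then for $\beta\in Q$ the edge from $x'$ to its $\beta$-child is marked, as
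$y$ is infinite. Let $u^\beta$ be the second component of its mark and $e^\beta$ its
value. Choose $k$ such that $uw_1\cdots w_k$ contains all $u^\beta$. If $i=d$, put
$k=0$. We replace $w_{k+1},w_{k+2},\dots$, one after the other, by new elements of
$h^{-1}(e)$. If $u'$ is the prefix built so far, stability gives $w\in h^{-1}(e)$ and
a prime $p$ with $u'\le p\le u'w$ and $r(p)=\rho(u,e)$. We take $w$ as the next
factor. Let $x''$ be the resulting trace, with $t$ unchanged.

We have $x''\in K_{i+1}$ by saturation. Infinitely many events $p$ of $x''$ satisfy
$r(p)=\rho(u,e)$, so $m(x'')\ge\rho(u,e)$. Let $i<d$. For $\beta\notin Q$ we have
$x''_\beta=x'_\beta$. For $\beta\in Q$ we still have $x''_\beta\in u^\beta\,\Pre(e^\beta)$,
because we only replaced factors after $u^\beta$ by factors with the same image
under $h$. In both cases $m_\beta(x''_\beta)$ is at most the weight of the edge from
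$x'$ to its $\beta$-child. Hence $m(x'')\le i$. \qed
\end{proof}

We obtain the main result of this section.

\begin{theorem}\label{thm:parity}
Given $(\Sigma,\dom)$, recognizable $K_0,K_1\sse\R$ and $d\in\N$, it is decidable
whether some $d$-monitor separates $(K_0,K_1)$. If one does, then we can construct
a finite one. Priorities are allowed on local states and on transitions.
\end{theorem}

\begin{proof}
Compute $X_1$ and test whether $K_1\cap X_1$ is empty. If it is, apply
Lem.~\ref{lem:suff}. If it is not, apply Lem.~\ref{lem:exist} and
Lem.~\ref{lem:refute}. \qed
\end{proof}

\section{Undecidable cases}

\subsection{Stack graphs}

Fix a finite set of control states and finitely many stacks over a finite
alphabet. A \emph{configuration} $c$ consists of a control state and a word on each
stack. Its \emph{type} $\tau(c)$ records the control state and, for each stack, the
height modulo $3$ and the top symbol (or that the stack is empty). Two
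configurations are \emph{close} if on each stack their words are equal or differ
by one symbol on top. A \emph{stack graph} $G$ is given by a symmetric irreflexive
relation $E$ on types. Its vertices are the configurations, and $c,c'$ are
adjacent if they are close and $(\tau(c),\tau(c'))\in E$.

Consider a machine that changes its control state at every step, and that pushes
or pops at most one symbol per stack, depending on its state and the top symbols.
For close $c,c'$, the two types determine whether $c\to c'$ is a step. So the
undirected configuration graph of the machine is a stack graph.

We associate a distributed alphabet with $G$. It has a \emph{stack letter} $(j,a,r)$
for each stack $j$, symbol $a$ and residue $r$ modulo $3$. The other letters are
\emph{probes}. Every type is a probe, and there may be further probes called
\emph{tests}.
\begin{itemize}
\item Stack letters are independent if and only if they belong to different
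stacks.
\item A type $\tau$ is independent of $(j,a,r)$ if and only if $r-1$ is the height
that $\tau$ records for stack $j$.
\item Two types are independent if and only if they are related by $E$.
\item Tests are independent of all stack letters. Their other dependencies are
given below.
\end{itemize}
There is a process for each set $\{a,b\}$ of dependent letters, including the case
$a=b$. It takes part exactly in $a$ and $b$.

A word $a_1\cdots a_\ell$ on stack $j$, with $a_\ell$ on top, is coded by
$(j,a_1,1)(j,a_2,2)\cdots(j,a_\ell,\ell\bmod3)$. Let $[c]$ be the product of the codes
of the stacks of $c$. Then $p_c=[c]\,\tau(c)$ is prime. The \emph{valid events} are
the primes $p_c$ and the primes that consist of a single test. A valid event has
no probe strictly below it. So the valid events of a trace are pairwise
concurrent, and their labels are pairwise independent.

\begin{lemma}\label{lem:stack}
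Let $c\ne c'$. Some trace contains both $p_c$ and $p_{c'}$ if and only if $c$ and $c'$
are adjacent in $G$. In this case, let $s$ be the union of $[c]$ and $[c']$. Then the
two probe events of $s\,\tau(c)\,\tau(c')$ are $p_c$ and $p_{c'}$.
\end{lemma}

\begin{proof}
Let a trace contain both events. They are concurrent, so their types are related
by $E$. The events of one stack are totally ordered. So of the two words on this
stack one is a prefix of the other, say the word $w$ of $c$ is a prefix of the word
$w'$ of $c'$. Suppose that $|w'|\ge|w|+2$. Event number $|w|+2$ of this stack depends
on $\tau(c)$ and is not below $p_c$. So it is above $p_c$ and below $p_{c'}$, which is
impossible. Thus $c$ and $c'$ are close.

Conversely, let $c,c'$ be adjacent. Then $s$ extends $[c]$ by at most one letter per
stack, and these letters are independent of $\tau(c)$. The same holds for $c'$, and
the two types are independent. \qed
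\end{proof}

\subsection{A fixed condition}

Fix a Muller condition $\Ff\sse2^C$ that is not a parity condition. Let the
\emph{status} $\st(X)\in\{0,1\}$ tell whether $X\in\Ff$. A pair $(A,B)$ is
\emph{critical} if $\st(A)=\st(B)\ne\st(A\cup B)$. It is well known that a critical
pair exists, see~\cite{zie98}. (Otherwise the sets whose status differs from that
of $C$, if there are any, have a largest member $C'$. Giving the highest priority to
$C\setminus C'$ and continuing inside $C'$ shows that $\Ff$ is a parity condition.)
For a critical pair let
\begin{align*}
\Zz(A,B)&=\{Z\sse C\mid\st(A\cup Z)=\st(B\cup Z)\},\\
\Uu(A,B)&=\{X\sse C\mid\st(X\cup Z)=\st(A\cup Z)\text{ for all }Z\in\Zz(A,B)\}.
\end{align*}
Note that $\es\in\Zz(A,B)$ and $A,B\in\Uu(A,B)$. We fix a critical pair $(A,B)$ for
which $\Uu(A,B)$ is minimal.

\begin{lemma}\label{lem:crit}
If $X,Y\in\Uu(A,B)$ form a critical pair, then $\st(X\cup A)\ne\st(Y\cup A)$.
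\end{lemma}

\begin{proof}
From $X,Y\in\Uu(A,B)$ we get $\Zz(A,B)\sse\Zz(X,Y)$ and $\Uu(X,Y)\sse\Uu(A,B)$. By
minimality $A,B\in\Uu(X,Y)$, hence $\Zz(X,Y)\sse\Zz(A,B)$. Since $A\notin\Zz(A,B)$, we
conclude that $A\notin\Zz(X,Y)$. \qed
\end{proof}

A monitor may encode information in its colours in unintended ways, even on
processes that take part in no probe. The tests in the next proof rule this out.

\begin{proposition}\label{prop:red}
From a stack graph $G$ we can compute a distributed alphabet and a recognizable
language $L_G$ such that some $\Ff$-monitor accepts $L_G$ if and only if $G$ is
bipartite. If $G$ has a bipartition in which the events $p_c$ of each side form a
recognizable set, then a finite $\Ff$-monitor accepts $L_G$.
\end{proposition}

\begin{proof}
The tests are the pairs $(i,Z)$ with $i\in\{1,2,3\}$ and $Z\sse C$. Two tests are
independent if and only if their indices $i$ differ. A type is independent of
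$(i,Z)$ if and only if $i=1$ and $Z\in\Zz(A,B)$. For $x\in\R$ let $T(x)$ be the union
of the sets $Z$ in the valid tests of $x$. Let $R(x)$ be $\es$, $A$ or $A\cup B$,
according to whether $x$ contains no event $p_c$, one, or more than one. The
language
\[L_G=\{x\in\R\mid R(x)\cup T(x)\in\Ff\}\]
is recognizable by (F1).

Let $G$ be bipartite. When a valid event with label $a$ occurs, the process $\{a\}$
adopts a set of colours and keeps it in all its later states. For a test $(i,Z)$
this set is $Z$. For $p_c$ it is $A$ or $B$, according to the side of $c$. There are no
other colours. By Lem.~\ref{lem:stack} a trace contains at most two events $p_c$,
and two such events lie on different sides. If it contains exactly one, then
$T(x)\in\Zz(A,B)$. In all cases $\Inf(x)$ has the status of $R(x)\cup T(x)$. If the
sides are recognizable, the monitor can be taken finite by (F2).

Conversely, let an $\Ff$-monitor accept $L_G$. Write $X\equiv Y$ if
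$\st(X\cup Z)=\st(Y\cup Z)$ for all $Z$. This is a congruence for union. Suppose that
two maps $f,g:2^C\to2^C$ satisfy
\begin{equation}\label{eq:pair}
\st(f(X)\cup g(Y))=\st(X\cup Y)\quad\text{for all }X,Y\sse C.
\end{equation}
Then $f(X)\equiv f(X')$ implies $X\equiv X'$. There are finitely many classes, so the
image of $f$ meets every class.

Let $s$ be a finite trace of stack letters, and let $W$ be the set of colours of the
state of some process $\gamma$ after $s$. We claim that $W\equiv\es$. Let $P_i$ be the
set of processes that take part in a test of index $i$. These three sets are
disjoint, so there are $i\ne j$ with $\gamma\notin P_i\cup P_j$. Let $f(X)$ collect the
colours of the states outside $P_j$ after $s\,(i,X)$. Let $g(Y)$ collect the colours of
the states of $P_j$ after $s\,(j,Y)$. Then $\Inf(s\,(i,X)\,(j,Y))=f(X)\cup g(Y)$, so
(\ref{eq:pair}) holds. Hence $f(X)\equiv\es$ for some $X$. As $W\sse f(X)$, we get
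$W\equiv W\cup f(X)=f(X)\equiv\es$.

For a valid event $p$, let $\val(p)$ collect the colours of the states that it enters.
Consider a trace $x=s\,a_1\cdots a_k$, where the probes $a_1,\dots,a_k$ give valid
events $p_1,\dots,p_k$. By the claim, $\Inf(x)\equiv\val(p_1)\cup\dots\cup\val(p_k)$.

Put $f_i(Z)=\val((i,Z))$. Any two of $f_1,f_2,f_3$ satisfy (\ref{eq:pair}), so the image
of each meets every class. Comparing with $f_3$ shows that $f_1(X)\equiv f_2(X)$ for
all $X$. For each configuration $c$ choose $X_c$ with $\val(p_c)\equiv f_2(X_c)$. For
$Z\in\Zz(A,B)$, the trace $p_c\,(1,Z)$ gives
\[\st(X_c\cup Z)=\st(\val(p_c)\cup f_1(Z))=\st(A\cup Z).\]
So $X_c\in\Uu(A,B)$, and in particular $\st(X_c)=\st(A)$. For adjacent $c,c'$, the trace
of Lem.~\ref{lem:stack} gives
\[\st(X_c\cup X_{c'})=\st(f_1(X_c)\cup f_2(X_{c'}))
=\st(\val(p_c)\cup\val(p_{c'}))=\st(A\cup B).\]
So $(X_c,X_{c'})$ is critical. By Lem.~\ref{lem:crit}, the map $c\mapsto\st(X_c\cup A)$ is
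a bipartition of $G$. \qed
\end{proof}

\begin{theorem}\label{thm:dich}
The following assertions are equivalent for a Muller condition $\Ff$.
\begin{enumerate}
\item $\Ff$ is a parity condition.
\item Given $(\Sigma,\dom)$ and a recognizable $L\sse\R$, it is decidable whether some
finite $\Ff$-monitor accepts $L$.
\item Given $(\Sigma,\dom)$ and a recognizable $L\sse\R$, it is decidable whether some
$\Ff$-monitor accepts $L$.
\item Over every distributed alphabet, each recognizable language that is accepted
by an $\Ff$-monitor is accepted by a finite one.
\end{enumerate}
\end{theorem}

\begin{proof}
By Thm.~\ref{thm:parity}, (1) implies the other assertions. Assume that (1) fails.
Given a Turing machine $M$ on empty input, build a deterministic machine with three
stacks. It starts in a configuration $c_0$ with empty stacks and simulates $M$ on two
of them. At every step of this phase it pushes a symbol on the third stack. If $M$
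accepts, the machine halts at once. If $M$ rejects, it moves for good to a separate
set of control states, empties all stacks and halts in a fixed configuration
$c_1$. The control state contains a bit that flips at every step. Using an idle step
if necessary, we arrange that the bit is $0$ in both $c_0$ and $c_1$. Let $G$ be the
undirected configuration graph with the extra edge $\{c_0,c_1\}$. It is a stack
graph, since $c_0$ and $c_1$ are determined by their types.

If $M$ rejects, then $G$ has an odd cycle. Suppose that $M$ does not reject. By
determinism, the component of a halting configuration in the configuration graph
consists of the configurations that lead to it. So $c_0$ and $c_1$ are in different
components. Flipping the bit on the component of $c_0$ gives a bipartition of $G$. If
$M$ accepts, this component is finite: its members reach the accepting
configuration within a number of steps bounded by the final height of the third
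stack. The bipartition is then recognizable.

By Prop.~\ref{prop:red}, $L_G$ has a finite $\Ff$-monitor if $M$ accepts, and it has
some $\Ff$-monitor if and only if $M$ does not reject. Accepting and rejecting
machines are recursively inseparable, so (2) and (3) fail. The machines for which
$L_G$ has a finite $\Ff$-monitor form a recursively enumerable set, because equality
of recognizable languages is decidable. The machines that do not reject do not
form such a set. So (4) fails too. \qed
\end{proof}

\begin{corollary}
Let $k\ge2$. Given $(\Sigma,\dom)$ and a recognizable language, it is undecidable
whether the language is accepted by a finite monitor with $k$ generalized B\"uchi
sets. The same holds for $k$ Rabin pairs and for $k$ Streett pairs.
\end{corollary}

\begin{proof}
Parity conditions have no critical pair. For $\Ff=\{C\}$, any partition of $C$ into two
non-empty sets is critical. For Rabin pairs with good colours $g_i$ and bad colours
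$b_i$, the pair $(\{g_1,b_2\},\{g_2,b_1\})$ is critical. It is also critical for the
complementary Streett condition. \qed
\end{proof}

\begin{remark}\label{rem:live}
Thm.~\ref{thm:dich} does not depend on how we treat processes that stop. It also
holds relative to the $\Gamma$-infinite traces of~\cite{dm12} for $\Gamma=\Proc$, with
colours on states only. These are the traces with a connected alphabet in which
every process has infinitely many events. They form a recognizable set, so
Thm.~\ref{thm:parity} applies, and on them the colours of a transition can be moved
into the states it enters.

For the converse, add a letter $\#$ shared by all processes and a local letter
$i_\alpha$ for each $\alpha$, and let $L_G$ and its monitor ignore the new letters. The
second half of the proof of Prop.~\ref{prop:red} uses only one fact about a finite
trace $t$: that $\Inf(t)$ is a union of sets, one for each $\alpha$, determined by
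$t_\alpha$. This remains true when $t$ is replaced by $\#\,t\prod_\alpha i_\alpha^\omega$.
\end{remark}

\subsection{Unboundedly many priorities}

The bound $d$ in Thm.~\ref{thm:parity} cannot be dropped. We use Hooper's
theorem~\cite{hoo66}: it is undecidable whether a Turing machine halts from every
configuration, including those with infinitely many non-blank cells. By
compactness, it does so if and only if the lengths of all its computations have a
common bound.

\begin{theorem}\label{thm:unb}
Given $(\Sigma,\dom)$ and a recognizable $L\sse\R$, it is undecidable whether there is a
$d$ such that some $d$-monitor separates $(L,L^c)$. Hence the least such $d$, when it
exists, has no computable bound in terms of the input.
\end{theorem}

\begin{proof}
Simulate a deterministic Turing machine step by step with two stacks. Keep the
scanned symbol in the control state, and halt when an empty stack has to be
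popped. The computations of this machine have bounded length if and only if those
of the Turing machine do. Add to the control state a counter modulo $4$ that is
increased at each step, and a number in $\{1,\dots,5\}$ that is chosen freely at each
step and has no other effect. Let $b(c)$ be the parity of the counter in $c$.

The configuration graph is a bipartite stack graph. We use its alphabet without
tests. By Lem.~\ref{lem:stack} a trace has at most two valid events. If it has two,
they are $p_c$ and $p_{c'}$ for a step $c\to c'$, whose direction is determined by the
counters. Call $p_c$ the \emph{leading} event in this case, and also when it is the
only valid event. Let $L$ consist of the traces that have no valid event, or that
have a leading event $p_c$ with $b(c)=0$.

Suppose that computations have bounded length. The length $\ell(c)$ of a maximal
computation from $c$ then depends only on the control state and on boundedly many
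top symbols. After $p_c$, let the process $\{\tau(c)\}$ keep the priority
$2\ell(c)+b(c)$, and let all other priorities be $0$. The leading event has the largest
priority. So this finite monitor separates $(L,L^c)$.

Conversely, let a $d$-monitor separate $(L,L^c)$, and let $c_0\to\dots\to c_\ell$ be a
computation. For $i<\ell$ let $s_i$ be the union of $[c_i]$ and $[c_{i+1}]$. Let $\gamma_i$
be a process whose state after $s_i$ has priority $m(s_i)$. A process takes part in at
most two letters. So we can change the free number in each $c_i$ such that
$\tau_i=\tau(c_i)$ involves neither $\gamma_{i-1}$ nor $\gamma_i$. Let $f_i$ be the largest
priority of a state entered by $p_{c_i}$. Then
\begin{align*}
m(s_i\tau_{i+1})&=\max\{m(s_i),f_{i+1}\},\\
m(s_i\tau_i\tau_{i+1})&=\max\{m(s_i),f_i,f_{i+1}\}.
\end{align*}
These two numbers have the parities $b(c_{i+1})$ and $b(c_i)$, which differ. So
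$f_i>f_{i+1}$ for all $i<\ell$, and hence $\ell\le d$. This proves undecidability. A
computable bound on $d$ would give a decision procedure, by Thm.~\ref{thm:parity}.
\qed
\end{proof}

\section*{Conclusion}

Landweber's theorem extends to asynchronous automata over all finite and infinite
traces, with translates of prime-closed sets in the role of closed sets. The
classical theory of a fixed acceptance condition extends exactly to the parity
conditions. For every other Muller condition the existence of a distributed monitor
is undecidable, and some recognizable properties need infinite memory.

Three questions remain. Our parity algorithm builds new automata at each of its $d$
levels, and we have not determined the complexity of the problem. Our
undecidability proofs let the number of processes grow with the input, so the case
of a fixed architecture is not settled. Finally, we do not know whether
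Thm.~\ref{thm:parity} holds when processes may stop and priorities are allowed on
states only.

\end{document}
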